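# Exponentially Accurate Defense against Backdoor Policies in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a stronger defense against backdoor policies in the subspace trigger model of Bharti, Zhang, Singla and Zhu. Their defense projects each observation onto an estimated safe subspace. Even with unlimited clean data, its guarantee contains an approximation error $L\sqrt{\tau}/(1-\gamma)^2$, where $L$ is the Lipschitz constant of the policy, $\gamma$ is the discount factor and $\tau$ is the state variance outside the safe subspace. We show that also trimming small action probabilities makes this error exponentially small. With $A$ actions, $K$-sub-Gaussian states and $AKL\sqrt\tau\le 1/4$, it is at most
$$\frac{11}{1-\gamma}\exp\Big(-\frac{1-\gamma}{128A^2K^2L^2\lambda_{d+1}}\Big),$$
where $\lambda_{d+1}\le\tau$ is the largest discarded eigenvalue. No defense can improve the exponent by more than a constant factor. Our sample size has no explicit dependence on the ambient dimension. For bounded observations it is also independent of the accuracy and the horizon.

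## 1 Motivation

A user who downloads a pretrained policy may receive one that is optimal in testing but misbehaves when a trigger is added to its observations. Bharti et al. [1] formalized this threat for triggers that lie in low-variance directions of the clean states. They proved that projecting onto the top principal components limits the loss to an approximation error plus an estimation error.

More data does not reduce their approximation error. Their guarantee is vacuous once $L\sqrt\tau\ge1-\gamma$, so on long tasks it tolerates almost no variance outside the safe subspace. The difficulty is that a projected state need not be a clean state. The attacker can place a small probability of a harmful action there, and the risk accumulates over time.

Our defense removes such probabilities. An optimal policy uses only optimal actions, so reweighting the actions it does use costs nothing directly. Reweighting can, however, lead the agent to states that clean runs almost never visit, where the projection is unreliable. We determine how long this takes, and this gives the best possible approximation error.

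The contributions are:

1. A wrapper defense with exponentially small approximation error and a smaller sample size than that of [1] (Theorem 1).
2. A matching lower bound on the approximation error, valid even for defenders who know the environment and the attack (Theorem 2).
3. A lower bound showing that our sample size has the optimal dependence on accuracy, horizon, Lipschitz constant and trigger size (Theorem 3).

## 2 Related Work

The closest work is [1], whose bound is, to our knowledge, still the best one for this model. Uddin et al. [2] apply the same defense and bound to radio access networks. SHINE [3] retrains the policy and proves an improvement over the backdoored agent, whereas we compare with the optimal value and do not retrain. Other defenses inspect activations [4] or plan at test time [5].

For general observation attacks, Zhang et al. [6] bound the loss linearly in the change of the action distribution. Farahmand [7] obtains faster rates for greedy policies under an action-gap condition, which we do not assume. Removing small probabilities to stay inside a true support is an idea from truncation sampling for language models [8, 9]. Charging the loss to a first mistake is standard in imitation learning [10]. What we add is a sharp analysis of the distribution shift that trimming causes.

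Our subspace estimate uses the covariance inequality of Zhivotovskiy [11], with a rescaling in the spirit of Jirak and Wahl [12]. Our norm tail bound follows the method of Hsu, Kakade and Zhang [13].

## 3 A Formal Model of Backdoor Policies

We use the model of [1]. The MDP has state space $\mathbb R^D$, a finite set of $A\ge2$ actions, transition kernel $P$, rewards $R\in[0,1]$ and discount factor $\gamma$. Put $H=1/(1-\gamma)$ and let $V^*$ be the optimal value from the initial distribution.

**Backdoor policy.** The attacker publishes a policy $\pi^\dagger$ that attains $V^*$ in the clean environment. Let $\nu_t$ be the law of $s_t$ in a clean run of $\pi^\dagger$, and let $\nu=H^{-1}\sum_t\gamma^t\nu_t$. As in [1], $\nu$ has mean zero. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, and we write
$$\delta_*=\lambda_d-\lambda_{d+1}>0,\qquad \tau=\sum_{i>d}\lambda_i .$$
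The *safe subspace* $E$ is spanned by the top $d$ eigenvectors. The orthogonal projections onto $E$ and $E^\perp$ are $\Pi$ and $\Pi^\perp$. We use $\|Y\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{Y^2/c^2}\le2\}$.

**Assumption 1.** For $s\sim\nu$, we have $\|\Pi^\perp s\|\le C_0$ almost surely, and $\|\langle v,s\rangle\|_{\psi_2}\le K\|\langle v,s\rangle\|_{L^2}$ for every $v$. Necessarily $K\ge1$.

**Assumption 2.** For all $s,s'$, $\|\pi^\dagger(s)-\pi^\dagger(s')\|_1\le L\|s-s'\|$.

**Subspace trigger.** During deployment the agent observes $y_t=s_t+f(s_{0:t})$. Rewards and transitions depend on the true state $s_t$.

**Assumption 3.** The function $f$ takes values in $E^\perp$. For a given $p\in[1,\infty]$, under every policy and at every time, $\|y_t\|$ has $L^p$ norm at most $B$.

The case $p=1$ is the assumption of [1]. The case $p=\infty$ covers bounded observations such as images.

**Goal of the defender.** The defender can evaluate the probability vector $\pi^\dagger(s)$ and has $n$ independent samples from $\nu$. It seeks a policy $\pi$ with small loss $\mathcal L(\pi,f)=V^*-V^{\pi\circ f}$, where $V^{\pi\circ f}$ is the value under attack. Theorem 1 of [1] states that, with probability $1-\delta$, projection achieves
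$$\mathcal L\le H^2L\sqrt\tau+\epsilon\qquad\text{if}\qquad n\ge \frac{CdK^4\lambda_1^2H^4L^2B^2}{\delta_*^2\epsilon^2}\Big(D+\log\frac2\delta\Big).\tag{1}$$
Throughout, $c$ and $C$ denote positive absolute constants.

## 4 Trimmed Sanitization and Guarantees

Let $\eta=1/(2A)$. For a probability vector $q$ on the actions, define
$$\operatorname{Trim}(q)_a=\frac{(q_a-\eta)_+}{\sum_b(q_b-\eta)_+}.$$
The denominator is at least $1/2$.

> **Algorithm 1: Defense through projection and trimming**
>
> *Sanitization phase.* Form $\Sigma_n=\frac1n\sum_j s_js_j^\top$ from the clean samples. Let $\Pi_n$ project onto its top $d$ eigenvectors.
>
> *Deployment phase.* On observing $y_t$, draw an action from $\hat\pi(y_t)=\operatorname{Trim}(\pi^\dagger(\Pi_ny_t))$.

Our bounds involve two scales,
$$\sigma=KL\sqrt\tau,\qquad \sigma_1=KL\sqrt{\lambda_{d+1}}\le\sigma .$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\epsilon>0$, $\delta\in(0,1)$, $p\in[1,\infty]$, and*
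$$u=d+\log\frac1\delta,\qquad \theta_p=\frac{\eta}{LB}\Big(\frac{\epsilon}{\eta H^2}\Big)^{1/p}.$$
*Suppose that $\theta_p\ge1$ or*
$$n\ge \frac{CK^4\lambda_d}{\delta_*^2}\Big(\lambda_du+\tau+\frac{\lambda_{d+1}u+\tau}{\theta_p^2}\Big).\tag{2}$$
*With probability at least $1-\delta$, the following hold simultaneously for all $f$ satisfying Assumption 3.*

*(a) If $0<A\sigma\le1/4$, then*
$$\mathcal L(\hat\pi,f)\le\underbrace{11H\min\{1,H^{3/2}\sigma_1\}\exp\Big(-\frac1{128HA^2\sigma_1^2}\Big)}_{\text{approximation error}}+\underbrace{\epsilon}_{\text{estimation error}} .$$

*(b) If $\tau=0$ or $ALC_0\le1/2$, then $\mathcal L(\hat\pi,f)\le\epsilon$.*

*(c) If $p=1$, the untrimmed policy satisfies $\mathcal L(\pi^\dagger\circ\Pi_n,f)\le\frac12H^2L\sqrt\tau+\epsilon$.*

*For $p=\infty$, the term $\epsilon$ can be dropped from (a) and (b).*

Several remarks are in order.

- **Approximation error.** Fix $A$ and $K$, and take $L\sqrt\tau=1/H$ with $H$ large. Bound (1) is vacuous, while the approximation error in (a) is $He^{-\Omega(H)}$. The condition in (a) does not involve the horizon. Theorem 2 shows that it is necessary up to its constant.

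- **Sample size.** For $p=1$ we have $\theta_1=\epsilon/(H^2LB)$. Since $\lambda_du+\tau\le\lambda_d(D+\log(1/\delta))$, our requirement is at most a constant times that of (1) divided by $d(\lambda_1/\lambda_d)^2$. Thus (c) recovers (1) in every regime. For $p>1$, the factor $H^4/\epsilon^2$ becomes $(H^4/\epsilon^2)^{1/p}$, at the price of a factor at most $4A^2$.

- **Projection alone cannot achieve (a).** Let states be drawn independently and uniformly from $\{\pm2\sqrt\tau\}\times\{\pm\sqrt\tau\}$, with $L\sqrt\tau\le2$. Action 0 earns reward 1, and action 1 ends all reward. Take $\pi^\dagger(1\mid x,z)=\frac L2(\sqrt\tau-|z|)_+$. After exact projection, action 1 has probability $L\sqrt\tau/2$ at every step. The loss is therefore at least $\frac H4\min\{1,HL\sqrt\tau\}$.

**Proof.** The lemmas we use are in the Appendix. By Lemma 4, with probability at least $1-\delta$ we have $\|\Pi_n-\Pi\|\le\theta_p$. This is automatic if $\theta_p\ge1$. Fix such a sample and any admissible $f$.

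Put $X(s)=L\|\Pi^\perp s\|$. Since $\Pi y_t=\Pi s_t$, we have $\Pi_ny_t-s_t=(\Pi_n-\Pi)y_t-\Pi^\perp s_t$. Hence
$$\|\pi^\dagger(\Pi_ny_t)-\pi^\dagger(s_t)\|_1\le X(s_t)+L\theta_p\|y_t\|.\tag{3}$$

*Reduction to a first flagged step.* Let $q_t=\hat\pi(y_t)$. For the analysis only, after $a_t$ is drawn, flag step $t$ with probability $(1-2\pi^\dagger(a_t\mid s_t)/q_t(a_t))_+$. Let $F$ be the first flagged time, with $\gamma^\infty=0$. Lemma 2 gives
$$\mathcal L(\hat\pi,f)\le H\,\mathbb E\gamma^F,\qquad \mathbb P(F\ge t,\ s_t\in S)\le2^t\nu_t(S)\quad\text{for all }S.\tag{4}$$

Given the history through $s_t$, the probability of a flag is $\sum_a(q_t(a)-2\pi^\dagger(a\mid s_t))_+$. By Lemma 1 and (3), this is at most $(X(s_t)+L\theta_p\|y_t\|-2\eta)_+$. It is also at most 1. With $g(s)=\min\{1,(X(s)-\eta)_+\}$, we obtain
$$\mathbb P(F=t)\le\mathbb E[\mathbf 1_{F\ge t}\,g(s_t)]+\mathbb E(L\theta_p\|y_t\|-\eta)_+ .$$

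*Estimation error.* For finite $p$, the inequality $(x-\eta)_+\le\eta(x/\eta)^p$ bounds the last term by $\eta(L\theta_pB/\eta)^p=\epsilon/H^2$. For $p=\infty$ the term is zero. Thus
$$\mathbb P(F=t)\le\mathbb E[\mathbf 1_{F\ge t}\,g(s_t)]+\epsilon/H^2.\tag{5}$$
Under the hypothesis of (b), $g=0$ holds $\nu$-almost surely. Part (b) then follows from (4) and (5).

*Approximation error.* Now suppose $A\sigma\le1/4$, so that $\eta\ge2\sigma$. Write $v(x)=x^2/(8\sigma_1^2)$. Lemma 3 gives $\nu(X>x)\le e^{-v(x)}$ for $x\ge\eta$. By (4), for every integer $T\ge1$,
$$\sum_{t<T}\gamma^t\,\mathbb P(F\ge t,\ X(s_t)>x)\le2^{T-1}He^{-v(x)}.\tag{6}$$
The terms with $t\ge T$ sum to at most $H\gamma^T\le He^{-T/H}$. Taking $T=\lceil v(x)\rceil$ gives
$$\sum_{t\ge0}\gamma^t\,\mathbb P(F\ge t,\ X(s_t)>x)\le H(2/e)^{v(x)}+He^{-v(x)/H}\le2He^{-v(x)/(4H)}.$$
Integrate over $x\ge\eta$, using $x^2\ge\eta^2+(x-\eta)^2$. With $v_0=v(\eta)$, inequality (5) yields
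$$\mathbb E\gamma^F\le\sqrt{32\pi}\,H^{3/2}\sigma_1e^{-v_0/(4H)}+\epsilon/H.\tag{7}$$

We also claim that
$$\mathbb E\gamma^F\le3e^{-v_0/(4H)}+\epsilon/H.\tag{8}$$
This is trivial if $v_0\le4H$. Otherwise $H\le e^{v_0/4}$, and we take $T=\lceil v_0/4\rceil$. Since $g\le\mathbf 1_{X>\eta}$, inequalities (5) and (6) give
$$\mathbb E\gamma^F\le\gamma^T+2^{T-1}He^{-v_0}+\epsilon/H\le e^{-v_0/(4H)}+e^{-v_0/2}+\epsilon/H,$$
which proves (8).

*Completing the proof.* We have $v_0/(4H)=1/(128HA^2\sigma_1^2)$ and $\sqrt{32\pi}<11$. Part (a) follows from (4), (7) and (8).

For (c), apply Lemma 2 to the untrimmed policy with $\alpha=1$. The flag probability is now half the left side of (3), so $\mathbb P(F=t)\le\frac12(\mathbb E_{\nu_t}X+L\theta_1B)$. The loss is at most $\frac12H^2(\mathbb E_\nu X+L\theta_1B)$, and $\mathbb E_\nu X\le L\sqrt\tau$. ∎

**Computational complexity.** The sanitization phase is the same eigendecomposition as in [1]. Each deployed step takes one policy evaluation and $O(Dd+A)$ further operations.

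## 5 Lower Bounds

Defenders in this section may use arbitrary randomized, history-dependent policies. In both constructions an action either earns reward 1 or is *fatal*. A fatal action earns 0 and makes all later rewards 0. A nonfatal action is available until then, so $V^*=H$. The loss equals $H\,\mathbb E\gamma^{J}$, where $J$ is the time of the first fatal action. States not described below are absorbing with zero reward.

### 5.1 The approximation error

**Theorem 2.** *Let $A\ge2$, $\gamma\in[1/2,1)$, $L,\lambda>0$, $K\ge24$, and let $k\ge\max\{10,\log_2A\}$ be an integer. There is an instance with $d=1$, $D=2k+1$ and $\lambda_2=\dots=\lambda_D=\lambda$ that satisfies Assumptions 1–3 with $p=\infty$ and some finite $B,C_0$, and has the following property. Every defender, even one who knows the instance, has*
$$\mathcal L\ge\frac{cH}{K^2}\min\Big\{H\sigma,\ \min\{1,H^{3/2}\sigma_1\}\exp\Big(-\frac C{HA^2\sigma_1^2}\Big)\Big\}\qquad\text{if }A\sigma\le2560,\tag{9}$$
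$$\mathcal L\ge\frac{cH}{K^2}\min\{1,H\sigma\}\qquad\text{if }A\sigma>2560.\tag{10}$$

Fix $K$. For $A\sigma\le1/4$, bound (9) matches the better of Theorem 1(a) and (c), up to constants in front and in the exponent. The constants in the exponent do not depend on $K$. For $A\sigma>2560$, bound (10) matches the better of Theorem 1(c) and the trivial bound $H$.

The instance presents a dilemma. The optimal policy occasionally takes actions that are risky for an agent who cannot see $\Pi^\perp s$. An agent who avoids them ends up in a trap that the optimal policy rarely enters.

**Proof.** Put $c_0=1/2560$ and $M=\lceil H\rceil$. For (9), let $m$ be the largest power of two at most $A$. For (10), let it be the largest power of two at most $\max\{2,1/(c_0\sigma)\}$. In both cases $2\le m\le A$. Set
$$\beta=c_0m\sigma,\qquad\beta_1=c_0m\sigma_1 .$$
In case (10), $2\beta>1$. In case (9), $\beta_1\le\beta\le1$, and we define
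$$h_t=\min\{1,\beta+\beta_1^2(t-M)_+\},\qquad S_t=\sum_{i<t}h_i,\qquad T=M+\lceil\beta_1^{-2}\rceil .$$
Note that $h_T=1$.

*Environment.* Number the actions $0,\dots,A-1$. At each step a fresh uniform $w\in\mathbb F_2^k$ is drawn. Its first $\log_2m$ bits specify an action $\bar w\in\{0,\dots,m-1\}$. The environment is in one of finitely many modes.

- In the *goal* mode, no action is fatal and the mode never changes.
- The *dead* mode follows any fatal action and never changes.
- In the *trap*, $\bar w$ and all actions $a\ge m$ are fatal. Other actions keep the agent in the trap.
- In a *corridor* mode $(t,N)$, where $0\le N\le t<T$, the fatal actions are all $a\ge m$, together with $\bar w$ if $\bar w\ne0$. The counter $N$ records the number of nonzero actions taken so far.

After a nonfatal corridor action, $t$ and $N$ are updated. If now $t\ge M$ and $N\ge S_t/8$, the agent moves to the goal. Otherwise it stays in the corridor if $t<T$ and enters the trap if $t=T$.

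With probability $1-K^{-2}$ the initial mode is the goal. Otherwise the start is *hard*: it is corridor mode $(0,0)$ in case (9), and the trap in case (10). Case (10) has no corridor.

*Backdoor policy.* In corridor mode $(t,N)$, the policy gives probability $h_t/m$ to each action in $\{1,\dots,m-1\}\setminus\{\bar w\}$ and the rest to action 0. In the trap it is uniform on the $m-1$ nonfatal actions. In the other modes it plays 0. This policy is optimal.

Assign $h=h_t$ to corridor mode $(t,N)$ and $h=1$ to the trap. Within such a mode, the action distributions for different $w$ are at $\ell_1$ distance at most $4h/m$.

*States and attack.* Let $v_w\in\mathbb R^{2k}$ be the unit vectors of Lemma 5. The state is
$$s=(x,z)=(\zeta\ell,\ rv_w),$$
where $\zeta$ is a fresh uniform sign and $\ell,r$ depend only on the mode. Choose $\Lambda>\max\{\sqrt\tau,2/L\}$ large enough to give the modes codes $\ell\in[\Lambda,2\Lambda]$ that are $4/L$ apart. Set $r=40h/(mL)$ in the corridor and trap, $r=0$ in the dead mode, and $r=r_0$ in the goal. We choose $r_0$ below. The trigger is $f=(0,-z)$, so $\|y_t\|\le2\Lambda=:B$.

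*Assumption 2.* Fix a corridor or trap mode, and let $q_w$ be its action distribution at $w$. The balls of radius $r/5$ around the points $rv_w$ are disjoint. On the ball for $w$, define the policy as
$$q_0+\big(1-5\|z-rv_w\|/r\big)(q_w-q_0).$$
Outside the balls use $q_0$. This map has Lipschitz constant at most $20h/(mr)=L/2$ in $z$. For the goal and dead modes use constant maps.

Interpolate linearly in $x$ between consecutive signed codes, and extend constantly beyond the outermost ones. The result is $L/2$-Lipschitz in each of $x$ and $z$, hence $L$-Lipschitz.

*Assumption 1.* Consider a clean run with a hard start in case (9). At corridor time $i$, independently of the past, the policy takes a nonzero action with probability $h_i(1-1/m)^2\ge h_i/4$. By the Chernoff bound, it has not reached the goal by time $t\in[M,T]$ with probability at most $e^{-S_t/32}$.

Define $Y=\sqrt{3S_t}$ in corridor modes with $t\ge M$, $Y=\sqrt{3S_T}$ in the trap, and $Y=0$ elsewhere. At any fixed time $Y$ has at most one possible nonzero value, and the preceding estimate gives $\mathbb Ee^{Y^2/96}\le2$. Averaging over time, $\|Y\|_{\psi_2}\le10$ under $\nu$, with or without conditioning on a hard start. In case (10), set $Y=0$.

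Since $h_{t+1}-h_t\le\beta_1^2\le h_t$, we have $h_{t+1}^2-h_t^2\le3\beta_1^2h_t$. Summing gives $h_t^2\le\beta^2+3\beta_1^2S_t$. Also $h_t=\beta$ for $t\le M$. So in both cases the corridor and trap modes satisfy $h\le2\beta+\beta_1Y$, that is,
$$r\le40c_0K\big(2\sqrt\tau+\sqrt\lambda\,Y\big).$$
A hard start has probability $K^{-2}$, so these modes contribute at most $(480c_0)^2\tau<\tau$ to $\mathbb E_\nu r^2$. The goal has $\nu$-mass at least $1/2$. We can therefore choose $r_0\le\sqrt{2\tau}$ so that $\mathbb E_\nu r^2=\tau=2k\lambda$.

The state has mean zero, $x$ and $z$ are uncorrelated, $z$ has covariance $\lambda I$, and $\mathbb Ex^2>\lambda$. Thus $E$ is the first axis and the trigger lies in $E^\perp$. For a unit vector $b$, in every mode,
$$|\langle b,z\rangle|\le(80c_0K+2)\sqrt\tau\,|\langle b,v_w\rangle|+40c_0K\sqrt\lambda\,Y .$$
Lemma 5 now gives $\|\langle b,z\rangle\|_{\psi_2}\le(640c_0K+6)\sqrt\lambda\le\frac K2\sqrt\lambda$. Moreover $\|x\|_{\psi_2}\le3\|x\|_{L^2}$. Assumption 1 follows from the triangle inequality and the fact that $x$ and $z$ are uncorrelated.

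*Loss of any defender.* Condition on a hard start, on the signs $\zeta$, and on the defender's data and internal randomness. The observations do not reveal $w$, so the defender follows a fixed action sequence for as long as it survives. We may assume that it never plays $a\ge m$.

Call a step *risky* if it is a trap step, or a corridor step with a nonzero action. Each risky step is fatal independently with probability $1/m$. Since $\gamma^t\ge e^{-2t/H}$, a sequence with at least $N$ risky steps before time $t$ has conditional loss at least
$$H\gamma^t\big(1-(1-1/m)^N\big)\ge\tfrac12He^{-2t/H}\min\{1,N/m\}.\tag{11}$$

In case (10), take $t=N=M$ and use $1/m\ge\min\{1/2,c_0\sigma\}$. The conditional loss is at least $cH\min\{1,H\sigma\}$.

In case (9), suppose first that the sequence reaches the goal by time $3M$. By then it has $N\ge S_M/8\ge H\beta/8$ risky steps, and (11) again gives $cH\min\{1,H\sigma\}$.

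Otherwise put $v=1/(H\beta_1^2)$. If the sequence reaches the goal at a time $t>3M$, then $S_t\ge\sum_{i=2M}^{3M-1}h_i\ge H\min\{1,1/v\}$. If it enters the trap, its next $M$ steps are risky. Either way, it has at least $\frac H8\min\{1,1/v\}$ risky steps before time $T+M\le(5+v)H$.

- If $v\le1$, we use $1/m\ge c_0\sigma$. Then (11) gives $cH\min\{1,H\sigma\}$.
- If $v>1$, we use $1/m=c_0\sigma_1\sqrt{Hv}$ and $v^{-1/2}\ge e^{-v}$. Then (11) gives $cHe^{-3v}\min\{1,H^{3/2}\sigma_1\}$.

Finally, $m>A/2$ implies $v\le4/(c_0^2HA^2\sigma_1^2)$. In every case the conditional loss is at least $cH$ times the minimum in (9). Multiplying by the probability $K^{-2}$ of a hard start proves the theorem. ∎

### 5.2 The number of clean episodes

**Theorem 3.** *Let $A=D=2$, $d=1$, $p\in[1,\infty]$ and $\lambda_1>\lambda_2>0$. Suppose that*
$$L\sqrt{\lambda_1}\ge2,\qquad B\ge4\sqrt{\lambda_1},\qquad0<\epsilon\le H/20,\qquad\theta_p\le\frac{\sqrt{\lambda_1\lambda_2}}{70\,\delta_*}.$$
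*There are two instances with these parameters, with $K=4$ and with the same $\pi^\dagger$, for which the following holds. If a defender uses $n$ complete clean episodes and, on each instance, has loss at most $\epsilon$ with probability at least $1-\delta$, then*
$$n\ge\frac{\lambda_1\lambda_2}{6400\,\delta_*^2\theta_p^2}\log\frac1{4\delta}.$$

For $\delta\le1/8$, this matches the last term of (2) up to a constant. The instances have $C_0\le3\sqrt{\lambda_2}$, so Theorem 1(b) applies to them when $L\sqrt{\lambda_2}\le1/12$. In particular, the factor $H^4L^2B^2/\epsilon^2$ is necessary for $p=1$.

**Proof.** Put $\rho=10\epsilon/H^2\le1/(2H)$, and define an acute angle $\phi$ by $\tan\phi=4\rho^{1/p}/(LB)$. Then $\tan\phi\le\min\{1/2,40\theta_p\}$. For $\omega=\pm1$, let $e_\omega=(\cos\phi,\omega\sin\phi)$. Define $a,b,\kappa>0$ by
$$\lambda_2I+\delta_*e_\omega e_\omega^\top=\begin{pmatrix}a^2&\omega\kappa ab\\ \omega\kappa ab&b^2\end{pmatrix}.\tag{12}$$
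We have $b\le a$ and $La>1$. Taking determinants gives
$$\frac{\kappa^2}{1-\kappa^2}=\frac{\delta_*^2\sin^2\phi\cos^2\phi}{\lambda_1\lambda_2}\le\frac{1600\,\delta_*^2\theta_p^2}{\lambda_1\lambda_2}<\frac13,\tag{13}$$
so $\kappa<1/2$.

*Environment and backdoor policy.* In instance $\omega$, each episode draws one sign $\chi$ with mean $\omega\kappa$. Until a fatal action, the state is $s_t=r_t\zeta_t(a,\chi b)$, where the $\zeta_t$ are independent uniform signs. Independently, $r_t=1/(La)$ with probability $\rho$. Otherwise $r_t$ takes the value in $[1,\sqrt2]$ that makes $\mathbb Er_t^2=1$.

The actions are $\pm1$. Action $-\zeta_t$ is fatal and leads to the origin. Let $\pi^\dagger(+1\mid x,z)$ be $(1+Lx)/2$ clipped to $[0,1]$. This policy is optimal and $L$-Lipschitz. Its occupancy has mean zero and covariance (12).

Each value of $\chi$ has probability at least $1/4$. Hence $|\langle v,s\rangle|\le2\sqrt2\,\|\langle v,s\rangle\|_{L^2}$ almost surely for every $v$. This gives $K=4$ and $C_0\le3\sqrt{\lambda_2}$.

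*Attack.* At a state $(x,z)$ with $|x|=1/L$, the attacker displays $y=\omega(z\tan\phi,\ x\cot\phi)$. Other states are left unchanged. Since $\langle y,e_\omega\rangle=\langle s,e_\omega\rangle$, the trigger lies in $E^\perp$.

Unchanged observations have norm at most $2\sqrt{\lambda_1}\le B/2$. Attacked observations have norm at most $2/(L\tan\phi)=B/(2\rho^{1/p})$ and occur with probability at most $\rho$ at each time. So Assumption 3 holds.

*No policy is good for both instances.* Fix a deployed policy and couple its two runs. Use the same $r_t$, the same internal randomness and, with probability $1-\kappa\ge1/2$, the same $\chi$. Let $t_1$ be the first time that $r_t=1/(La)$. Use equal signs $\zeta_t$ before $t_1$ and opposite signs at $t_1$.

When $\chi$ agrees, the observations agree through time $t_1$. At least one run therefore takes a fatal action by that time. The two losses sum to at least
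$$\frac H2\,\mathbb E\gamma^{t_1}=\frac H2\cdot\frac{\rho}{1-\gamma+\gamma\rho}\ge\frac{H^2\rho}4>2\epsilon .$$

A successful defender thus yields a test for $\omega$ with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality [14, Chapter 2] states that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the divergence between the two laws of the data.

A clean episode depends on $\omega$ only through $\chi$. The KL divergence between the two laws of $\chi$ is at most their chi-square divergence, $4\kappa^2/(1-\kappa^2)$. Hence $4n\kappa^2/(1-\kappa^2)\ge\log(1/(4\delta))$, and (13) completes the proof. ∎

## 6 Conclusion

Trimming the action distribution after projection makes the approximation error of subspace sanitization exponentially small, with an exponent that is optimal up to a constant. The defense remains a wrapper and needs no retraining.

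It does need the action probabilities of $\pi^\dagger$, and its analysis depends on the model's assumption that $\pi^\dagger$ is exactly optimal on clean runs. Our approximation bounds differ by powers of $K$ outside the exponent, and they need not match in the window $1/4<A\sigma\le2560$. We have not shown that the dependence of (2) on $d$, $\tau$, $A$ and $K$ is optimal.

## References

[1] S. K. Bharti, X. Zhang, A. Singla, X. Zhu. Provable defense against backdoor policies in reinforcement learning. NeurIPS, 2022. arXiv:2211.10530.

[2] M. R. Uddin, F. Lotfi, T. Seyfi, F. Afghah. ORAN-DEFEND: Subspace detection and sanitization of backdoor DRL xApps in Open RAN. arXiv:2607.06647.

[3] Z. Yuan, W. Guo, J. Jia, B. Li, D. Song. SHINE: Shielding backdoors in deep reinforcement learning. ICML, 2024.

[4] S. Vyas, C. Hicks, V. Mavroudis. Mitigating deep reinforcement learning backdoors in the neural activation space. arXiv:2407.15168.

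[5] S.-A. Chen, Z.-Y. Chin, K.-Y. Chen, C.-Y. Li, P.-C. Hsieh. Plan2Cleanse: Test-time backdoor defense via Monte-Carlo planning in deep reinforcement learning. arXiv:2605.09638.

[6] H. Zhang et al. Robust deep reinforcement learning against adversarial perturbations on state observations. NeurIPS, 2020.

[7] A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. NeurIPS, 2011.

[8] J. Hewitt, C. D. Manning, P. Liang. Truncation sampling as language model desmoothing. arXiv:2210.15191.

[9] M. Finlayson et al. Closing the curious case of neural text degeneration. arXiv:2310.01693.

[10] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[11] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198.

[12] M. Jirak, M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. arXiv:1803.03868.

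[13] D. Hsu, S. M. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electronic Communications in Probability, 2012.

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix

**Lemma 1 (Trimming).** *For probability vectors $q,q'$ on the actions,*
$$\sum_a\big(\operatorname{Trim}(q)_a-2q'_a\big)_+\le\big(\|q-q'\|_1-2\eta\big)_+ .$$

**Proof.** Let $x_a=(q_a-q'_a)_+$, so that $\sum_ax_a=\frac12\|q-q'\|_1$. Since $\operatorname{Trim}(q)_a\le2(q_a-\eta)_+$, the term for $a$ is at most $2(x_a-\eta)_+$. For nonnegative numbers, $\sum_a(x_a-\eta)_+\le(\sum_ax_a-\eta)_+$. ∎

**Lemma 2 (First flagged step).** *Let $\alpha\ge1$, and let an agent draw $a_t$ from a history-dependent distribution $q_t$. Using fresh randomness, flag step $t$ with probability $(1-\alpha\pi^\dagger(a_t\mid s_t)/q_t(a_t))_+$. If $F$ is the first flagged time, then $\mathbb P(F\ge t,s_t\in S)\le\alpha^t\nu_t(S)$ for all measurable $S$. Moreover, the agent's loss is at most $H\,\mathbb E\gamma^F$.*

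**Proof.** The first claim holds at $t=0$. It follows for all $t$ by induction, because
$$\mathbb P(F\ge t+1,s_{t+1}\in S)=\mathbb E\Big[\mathbf 1_{F\ge t}\sum_a\min\{q_t(a),\alpha\pi^\dagger(a\mid s_t)\}\,P(S\mid s_t,a)\Big].$$

Let $V$ and $Q$ be the clean value functions of $\pi^\dagger$, and fix $t$ with $\gamma^t>0$. For each action $a$, we have $Q(s,a)\le V(s)$ for $\nu_t$-almost every $s$. Otherwise, switching to $a$ at time $t$ on the exceptional set would improve on an optimal policy. Since $V(s)=\sum_a\pi^\dagger(a\mid s)Q(s,a)$, it follows that $\nu_t$-almost surely $Q(s,a)=V(s)$ whenever $\pi^\dagger(a\mid s)>0$.

An unflagged action has $\pi^\dagger(a_t\mid s_t)>0$. By the first claim, $Q(s_t,a_t)=V(s_t)$ almost surely on $\{F>t\}$. The flag is conditionally independent of the transition, so
$$\mathbb E\big[\mathbf 1_{F>t}\,\gamma^t\big(R(s_t,a_t)+\gamma V(s_{t+1})-V(s_t)\big)\big]=0 .$$
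Summing over $t$ and telescoping gives
$$V^*=\mathbb E\sum_{t<F}\gamma^tR(s_t,a_t)+\mathbb E\big[\mathbf 1_{F<\infty}\gamma^FV(s_F)\big].$$
The first term is at most the agent's value, and the second is at most $H\,\mathbb E\gamma^F$. ∎

**Lemma 3 (Tail of the discarded component).** *If $\tau>0$ and $x\ge2\sigma$, then $\nu(L\|\Pi^\perp s\|>x)\le e^{-x^2/(8\sigma_1^2)}$.*

**Proof.** If $\|Y\|_{\psi_2}\le\kappa$, then $\mathbb EY^{2j}\le j!\,\kappa^{2j}$. Since $(2j)!\ge2^j(j!)^2$, this gives $\mathbb E\cosh Y\le e^{\kappa^2/2}$.

Work in an eigenbasis of $\Sigma$. Let $z=\Pi^\perp s$, let $g$ be an independent standard Gaussian vector, and put $a^2=1/(2K^2\lambda_{d+1})$. Then
$$\mathbb Ee^{a^2\|z\|^2/2}=\mathbb E\cosh(a\langle g,z\rangle)\le\mathbb Ee^{\frac12a^2K^2\sum_{i>d}\lambda_ig_i^2}=\prod_{i>d}(1-a^2K^2\lambda_i)^{-1/2}\le e^{a^2K^2\tau}.$$
Markov's inequality bounds the probability in question by $\exp((2\sigma^2-x^2)/(4\sigma_1^2))$, and $2\sigma^2\le x^2/2$. ∎

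**Lemma 4 (Estimating the safe subspace).** *If (2) holds with $C=51200$, then $\|\Pi_n-\Pi\|\le\theta_p$ with probability at least $1-\delta$.*

**Proof.** We use the rank-one case of [11, Theorem 1]. Let $Z_1,\dots,Z_n$ be i.i.d. with second-moment matrix $\Gamma$, and suppose $\|\langle v,Z_1\rangle\|_{\psi_2}^2\le K^2v^\top\Gamma v$ for all $v$. Put $r=\operatorname{tr}\Gamma/\|\Gamma\|$. If $n\ge4r+t$, then with probability at least $1-e^{-t}$,
$$\Big\|\frac1n\sum_jZ_jZ_j^\top-\Gamma\Big\|\le20K^2\|\Gamma\|\sqrt{\frac{4r+t}n}.$$

Work in an eigenbasis of $\Sigma$. Let $b=\min\{\lambda_d,\lambda_{d+1}+\tau/u\}$ if $\tau>0$, and $b=\lambda_d$ if $\tau=0$. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $W=\operatorname{diag}(\Lambda^{-1/2},b^{-1/2}I)$. The matrix $W\Sigma W$ has norm 1 and trace $d+\tau/b$.

Since $u+\tau/b\le2(\lambda_du+\tau)/\lambda_d$, condition (2) gives
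$$\xi:=40K^2\sqrt{(u+\tau/b)/n}\le\delta_*/(4\lambda_d).$$
In particular $n\ge4(u+\tau/b)$. Applying the cited theorem to $Z_j=Ws_j$, we get $\|W(\Sigma_n-\Sigma)W\|\le\xi$ with probability at least $1-\delta$.

Let $S_{ij}$ be the blocks of $\Sigma_n$ with respect to $E\oplus E^\perp$. On this event,
$$S_{11}\succeq(1-\xi)\Lambda,\qquad\|S_{22}\|\le\lambda_{d+1}+\xi b,\qquad\|S_{21}\Lambda^{-1/2}\|\le\xi\sqrt b .$$
If $\tau=0$, the samples lie in $E$ and span it, so $\Pi_n=\Pi$.

Suppose $\tau>0$. Let $U_1,U_2$ be the two blocks of the matrix of top $d$ orthonormal eigenvectors of $\Sigma_n$, and let $\hat\Lambda$ be the diagonal matrix of their eigenvalues. By the min-max principle, $\hat\Lambda\succeq(1-\xi)\lambda_dI$. The eigenvector equations are
$$S_{11}U_1+S_{12}U_2=U_1\hat\Lambda,\qquad S_{21}U_1+S_{22}U_2=U_2\hat\Lambda .$$
Multiply both by $\hat\Lambda^{-1}$ on the right and eliminate $U_1\hat\Lambda^{-1}$. This gives
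$$U_2=S_{21}S_{11}^{-1}U_1+(S_{22}-S_{21}S_{11}^{-1}S_{12})U_2\hat\Lambda^{-1}.$$
The Schur complement lies between $0$ and $S_{22}$. Also,
$$\|S_{21}S_{11}^{-1}\|\le\|S_{21}\Lambda^{-1/2}\|\,\|\Lambda^{1/2}S_{11}^{-1}\Lambda^{1/2}\|\,\|\Lambda^{-1/2}\|\le\frac{\xi\sqrt b}{(1-\xi)\sqrt{\lambda_d}} .$$
Taking norms and rearranging,
$$\|U_2\|\le\frac{\xi\sqrt{b\lambda_d}}{\delta_*-\xi\lambda_d-\xi b}\le\frac{2\xi\sqrt{b\lambda_d}}{\delta_*}.$$
The two projections have equal rank, so $\|\Pi_n-\Pi\|=\|U_2\|$. Since $bu+\tau\le2(\lambda_{d+1}u+\tau)$, we conclude that
$$\|\Pi_n-\Pi\|^2\le\frac{12800K^4\lambda_d(\lambda_{d+1}u+\tau)}{n\,\delta_*^2}\le\theta_p^2 .\qquad∎$$

**Lemma 5 (Separated sub-Gaussian vectors).** *For $k\ge10$ there are unit vectors $v_w\in\mathbb R^{2k}$, indexed by $w\in\mathbb F_2^k$, with pairwise distances greater than $2/5$. For uniform $w$, the vector $v_w$ has mean zero and covariance $I/(2k)$, and $\|\langle b,v_w\rangle\|_{\psi_2}\le3\|b\|/\sqrt{2k}$ for all $b$.*

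**Proof.** We use the Gilbert–Varshamov random-code argument. Let $G$ be a uniformly random invertible $k\times k$ binary matrix, and consider the code $\{(w,Gw)\}$. Each nonzero binary vector is a codeword with probability at most $1/(2^k-1)$. By the entropy bound, at most $2^{0.58k}$ vectors of length $2k$ have weight at most $k/10$. The probability that some row of $G$ is a coordinate vector is at most $k^2/(2^k-1)$.

For $k\ge10$ we have $2^{0.58k}+k^2<2^k-1$. So some $G$ has no such row and no nonzero codeword of weight at most $k/10$. Fix this $G$ and set $v_w=(-1)^{(w,Gw)}/\sqrt{2k}$, coordinatewise. The squared distances exceed $1/5$.

Up to scaling, the $2k$ coordinates are distinct nontrivial characters of $\mathbb F_2^k$. This gives the mean and the covariance. Each half of $\sqrt{2k}\,v_w$ consists of independent uniform signs, and a sum of such signs with coefficient vector $b'$ has $\psi_2$ norm at most $\sqrt{8/3}\,\|b'\|$. Adding the two halves gives the constant $\sqrt{16/3}<3$. ∎
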